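# Decoding Memory in a Multicast Switch with Intra-Flow Coding: A Threshold at $e/(e+1)$

Claude

*Autonomous unpublished manuscript*

*Abstract*— Intra-flow network coding enlarges the rate region of a multicast crossbar switch, but the outputs must store what they receive until they can decode it. We determine what fraction of the coded region can be guaranteed when this memory is small. In an $N\times N$ switch, the worst-case memory needed to sustain a fixed fraction $\rho<1$ of the region is $O(N\log^2N)$ packets per output if $\rho<e/(e+1)\approx0.731$, and $2^{\Theta(N)}$ packets if $\rho>e/(e+1)$. The lower bound comes from traffic patterns that a single parity check code serves without speedup. Above the threshold, these patterns need memory proportional to the number of flows. This holds for all intra-flow codes, linear or not, and all schedules that do not depend on packet contents, even with unlimited input buffers and out-of-order delivery. The upper bounds assume known rates and use linear codes over a field with more than $N$ elements.

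## I. INTRODUCTION

An input-queued crossbar switch cannot sustain all admissible multicast traffic. Marsan *et al.* [3] showed this for switches that split fanouts but do not code. Sundararajan *et al.* [1] allowed each input to combine packets of the same flow. They proved that the rate region grows, and described the new region $\Gamma$ by the stable set polytope of an "enhanced conflict graph". Kim *et al.* [2] used this description to bound the speedup that a coded switch needs, and proposed coding as a substitute for speedup.

The schemes of [1] code over long frames or batches, and an output holds coded symbols until it has enough to decode. Reference [1] suggests that streaming policies could improve the buffer management. At the sender this is indeed possible: Sundararajan, Shah and Médard [4] showed, for a broadcast erasure channel with feedback, that the physical queue can track the backlog in degrees of freedom. Coding with finite memory at relays was studied by Lun *et al.* [5], and Haeupler and Médard [6] showed that one packet per relay suffices in streaming settings. One might therefore hope to reach nearly all of $\Gamma$ with small memory at the outputs too.

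This paper shows that this is impossible, and finds the exact fraction of $\Gamma$ at which the obstruction begins. We keep the switch model of [1], including the restriction to coding within flows, and charge each output for the information that it carries from one slot to the next. The main contributions are:

1) We construct patterns in $\Gamma$ for which any fixed fraction above $e/(e+1)$ of the rates needs output memory proportional to the number of flows. The number of inputs is a constant depending on that fraction, and the number of flows can be exponential in the number of outputs.
2) We give a scheme that sustains any fixed fraction below $e/(e+1)$ of every pattern in $\Gamma$ with memory $O(K\log^2N)$, in a switch with $K$ inputs and $N$ outputs. The bound does not depend on the number of flows.
3) We show that the lower bound is tight up to a factor $O(\log N)$, for every fixed fraction between the threshold and 1.

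We know of no earlier lower bound on decoding memory in a switch. The closest work in method is that of Gupta, Guruswami and Singhal [7], on point-to-point codes whose decoders have small space and face adversarial errors. They also cut the stream into blocks and limit what can be decoded in each. Here there are no errors. The obstruction is contention among flows, which the scheduler itself controls.

Several of our tools are borrowed. The fanout sets are modeled on Feige's partition systems [8], and are built from random lifts [9] by a process in the style of the Rödl nibble [10]. Our entropy inequality uses submodularity in the manner of the generalized cut-set bounds of [11]. The small-memory scheme uses contention resolution as in [12], [13].

Section II explains the phenomenon on an example. Section III gives the model and states the results. Section IV proves the lower bound, Section V proves the upper bounds, and Section VI concludes.

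## II. CODING USES OUTPUT MEMORY – AN EXAMPLE

In the $2\times3$ example of [1], input 1 has a broadcast of rate $2/3$, and input 2 has three unicasts of rate $1/3$. Over three slots, input 1 sends $P_1$ to outputs 1 and 2, then $P_2$ to outputs 2 and 3, and then $P_1\oplus P_2$ to outputs 3 and 1. Output 1 has to remember $P_1$ until the third slot. This costs one packet of memory, because the three slots can be kept together.

The rest of this section is informal and is not used in the proofs. Suppose that each efficient configuration serves many flows, and that each flow needs several different efficient configurations to complete a codeword. If the incidences between flows and configurations form an expander, then every ordering of the slots leaves many codewords unfinished at once.

A scheduler with little memory can instead let each input choose a flow independently. When the ports are saturated, an output then finds a flow that it wants with probability about $1-1/e$. One unit of time spent in this way leaves a fraction $1/e$ of the demand unserved. A further $1/e$ units, spent in efficient configurations, make up the difference. The total time is $1+1/e$, and we will see that this cannot be improved in general.

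## III. THE MEMORY THRESHOLD

A *flow* $f$ is specified by an input and a set of outputs, its *fanout*. A *sub-flow* is a pair $(f,j)$ with $j$ in the fanout of $f$. A *configuration* is a set of sub-flows that uses at most one flow at each input and uses each output at most once. The configurations are the stable sets of the enhanced conflict graph.

*Definition 1 (**Rate Region**):* A rate vector $\mathbf r$ is in $\Gamma$ if some random configuration contains each sub-flow $(f,j)$ with probability $r_f$.

By [1, Theorem 1], this is the rate region with fanout splitting and intra-flow linear coding. Subsets of configurations are configurations, so "at least $r_f$" defines the same region.

*Definition 2 (**Scheme with Memory $B$**):* Packets are independent and uniform over an alphabet of size $q\ge2$. In each slot the scheme chooses a configuration. Each flow in it transmits one symbol from the alphabet, which is an arbitrary function of the packets of that flow that have arrived. Output $j$ *hears* this symbol if $(f,j)$ is in the configuration.

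Each output has a state with at most $q^B$ values, initially fixed. From its state and the symbol that it hears, if any, it computes its next state and *releases* any number of correctly decoded packets. A packet is *delivered* once every output in its fanout has released it.

The configurations, the coding and decoding functions, and the identities of the released packets form the *control data*. They may depend on the arrival times and on random choices, but not on packet contents. All ports know them at no cost in memory.

*Definition 3 (**Sustained Rates**):* Let the arrivals be *i.i.d.* over slots with mean vector $\boldsymbol\lambda$. A scheme *sustains* $\boldsymbol\lambda$ if, almost surely, each flow $f$ has $\lambda_fT+o(T)$ packets delivered in the first $T$ slots.

Input buffers are unlimited, and there is no constraint on delay or on the order of delivery.

*Theorem 1:* For every $\epsilon>0$ there are constants $K$ and $C$ with the following property. Whenever $C\le\varphi\le2^{N/C}$, a $K\times N$ switch has a pattern $\mathbf r\in\Gamma$ with at most $\varphi$ flows such that every scheme sustaining $\rho\mathbf r$, with $\rho\ge\frac e{e+1}+\epsilon$, has memory
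$$B\ge\varphi/C.$$

For the upper bounds, we assume that the rates are known, that $N\ge2$, and that the alphabet is a field with $q>N$. Constants in $O_\epsilon(\cdot)$ depend only on $\epsilon$.

*Theorem 2:* For $0<\epsilon<\frac12$ and every $\mathbf r\in\Gamma$ in a $K\times N$ switch, a linear scheme with memory $O_\epsilon(K\log^2N)$ sustains $\left(\frac e{e+1}-\epsilon\right)\mathbf r$.

*Proposition 1:* For $0<\epsilon<1$ and every $\mathbf r\in\Gamma$ with $\varphi$ flows, a linear scheme with memory $O_\epsilon(\varphi\log N)$ sustains $(1-\epsilon)\mathbf r$.

*Corollary 1:* Fix $0<\rho<1$. In an $N\times N$ switch, the least memory with which each vector in $\rho\Gamma$ can be sustained is $O(N\log^2N)$ if $\rho<\frac e{e+1}$, and $2^{\Theta(N)}$ if $\rho>\frac e{e+1}$.

*Proof:* The first claim follows from Theorem 2. For the second, apply Theorem 1 with $\varphi=\lfloor2^{N/C}\rfloor$, leaving all but $K$ inputs idle. Proposition 1 gives the upper bound, since there are at most $N2^N$ flows. ∎

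A fabric with speedup $s$ sees the rates $\mathbf r/s$ in its own slots. In these terms, the threshold is at $s=1+1/e\approx1.368$. For any fixed smaller speedup, some patterns that need no speedup with unlimited memory require exponential decoding memory.

## IV. A TRAFFIC PATTERN THAT NEEDS LARGE MEMORY

In this section we prove Theorem 1. Put
$$\delta=\min\left(\frac\epsilon5,\frac1{20}\right),\quad D=\lceil1/\delta\rceil,\quad\Lambda=\delta^{-D},\quad\gamma=\frac{\delta}{2D\Lambda^2},\quad\ell=\frac D\gamma.$$
We take $K$ sufficiently large in terms of $\delta$, and then $C$ sufficiently large in terms of $K$ and $\delta$.

### A. Groups of flows

We first arrange the flows into *groups*, which will become the efficient configurations. The fanouts are chosen afterwards. Walks and distances refer to the bipartite incidence graph between flows and groups.

*Lemma 1:* There are $n_0$ and $\alpha>0$, depending only on $K$ and $D$, such that for each multiple $n$ of $n_0$ there is a system of $n$ flows per input and $Dn$ groups with these properties:

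- (G1) Each group contains one flow of each input, and each flow lies in $D$ groups.
- (G2) The incidence graph has girth greater than $8K$.
- (G3) Every nonempty set of at most $\alpha n$ groups has a member that shares at most 6 of its flows with the other members.

*Proof:* An $m$-lift of a graph replaces each vertex by $m$ copies, and each edge by a perfect matching between the copies of its ends. Lifting does not decrease girth. Every lift of the complete bipartite graph on $D$ groups and $K$ flows satisfies (G1).

Any graph with edge set $E$ has a lift with at least twice its girth. Index the copies by $z\in\mathbb Z_2^E$, and for each edge $a=uv$ join $(u,z)$ to $(v,z+\mathbf1_a)$. A cycle in this lift projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of that walk contain a cycle, so its length is at least twice the girth. Repeating the construction gives a graph satisfying (G1) and (G2), with $n_0$ flows per input and $v_0$ vertices in all.

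Now take a uniformly random $m$-lift of this graph, where $n=n_0m$. Fix a set $S$ of $s\le m/2$ vertices. At most $Ks$ edges leave the groups in $S$. When we reveal any of these edges one at a time, each ends in $S$ with conditional probability at most $s/(m-s)\le2s/m$. Hence $S$ spans at least $3s/2$ edges with probability at most $2^{Ks}(2s/m)^{3s/2}$. The probability that this happens for some nonempty set of size at most $\alpha_0m$ is at most
$$\sum_{1\le s\le\alpha_0m}\left(ev_0\,2^{K+3/2}\sqrt{s/m}\right)^s.$$
This is less than 1 for a small enough constant $\alpha_0$. Fix a lift with no such set.

Let $\mathcal C$ be a nonempty set of at most $\alpha_0m/(K+1)$ groups. Let $\mathcal F$ consist of the flows lying in at least two of them, and let $k$ count the edges between $\mathcal C$ and $\mathcal F$. Then $|\mathcal C|+|\mathcal F|\le\alpha_0m$ and $|\mathcal F|\le k/2$. So $k\le\frac32(|\mathcal C|+k/2)$, which gives $k\le6|\mathcal C|$. This proves (G3) with $\alpha=\alpha_0/((K+1)n_0)$. ∎

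We use the largest multiple $n$ of $n_0$ with $Kn\le\varphi$.

### B. A random set of flows

We next describe the set of flows destined to a typical output. It will meet most groups in exactly one flow, while treating unrelated flows almost independently. Put
$$\kappa=\frac{1-\delta}K,\qquad u_i=1-(i-1)\kappa,\qquad p_i=\frac\kappa{u_i^D}.$$
Since $u_i\ge\delta$, we have $p_i\le p:=\Lambda/K$, and we may assume $p\le1/2$.

*Mark* each flow of input $i$ independently with probability $p_i$. Then visit the inputs in order. A flow is *free* if none of its groups contains a selected flow of an earlier input. It is *selected* if it is free and marked. Let $Z$ be the set of selected flows. Each group contains at most one selected flow. The identity of that flow, or its absence, is the *state* of the group.

To *remove* a set $R$ of flows means to run this process with the same marks, but never to select a flow of $R$. The state of a group $c$ is determined by the marks on walks from $c$ that avoid $R$ and visit flows in decreasing order of input. Such walks have length less than $2K$.

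*Lemma 2:* The process has the following properties.

(a) A flow of input $i$ is free with probability $u_i^D$, and selected with probability $\kappa$.

(b) Removing $R$ changes the state of a group $c$ with probability at most $p|R\cap c|+p^2|R|$.

(c) If events $E$ and $E'$ are determined by the states of disjoint sets of groups $\mathcal A$ and $\mathcal B$, then
$$\Pr(E\cap E')\le\Pr(E)\Pr(E')+3|\mathcal A||\mathcal B|p.$$

*Proof:* (a) Use induction on $i$, and let $f$ be a flow of input $i$. Each group of $f$ contains no selected flow of an earlier input with probability $1-(i-1)\kappa=u_i$. These $D$ events depend on disjoint sets of marks, since otherwise there would be a cycle through $f$ of length at most $4K$. They are therefore independent, and the mark of $f$ is independent of all of them.

(b) Suppose that a flow is selected in exactly one of the two runs. Then it is marked. Moreover, either it lies in $R$, or it shares a group with a flow of an earlier input that is also selected in exactly one run. So a change of state at $c$ gives a walk of length less than $2K$ from $c$ to some $f\in R$, with all its flows marked. By (G2), this walk contains the unique path of length less than $2K$ from $c$ to $f$. That path has one flow if $f\in c$, and at least two otherwise. Take a union bound over $f$.

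(c) By (G2), each pair in $\mathcal A\times\mathcal B$ is joined by at most one path of length at most $4K$. Form $R$ by taking one flow from each such path. With $R$ removed, the states of $\mathcal A$ and of $\mathcal B$ depend on disjoint sets of marks, so they are independent. The two runs agree unless a flow of $R$ is marked, which has probability at most $|\mathcal A||\mathcal B|p$. ∎

*Definition 4 (**Heavy Groups and Loose Flows**):* Let $F$ contain at most one flow of each input. A group is *heavy* for $F$ if it contains at least $\gamma K$ flows of $F$. The flows of $F$ that lie in no heavy group are *loose*. We write $F_0$ for the set of loose flows, and $\beta=|F_0|/K$.

Each flow lies in $D$ groups, so there are at most $\ell$ heavy groups.

*Lemma 3:* For every such $F$,
$$\Pr(Z\cap F_0\ne\emptyset)\le1-e^{-\beta}+\delta,\qquad\Pr(Z\cap F\ne\emptyset)\le1-\beta e^{-\beta}+\delta.$$

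*Proof:* We show that every event $E$ determined by the states of the heavy groups satisfies
$$\Pr(E,\ Z\cap F_0=\emptyset)\ge e^{-\beta}\Pr(E)-\delta.\tag1$$
Taking $E$ to be the sure event gives the first claim. For the second, let $E$ be the event that no flow of $F\setminus F_0$ is selected. Then $\Pr(E)\ge1-\kappa(K-\beta K)\ge\beta$.

Let $\Pr'$ and $\mathbb E'$ refer to the process with $F_0$ removed. For $f\in F_0$, let $p_f$ be its marking probability, and let $A_f$ be the event that it is free. By induction over the inputs, the original run selects no flow of $F_0$ exactly when every flow of $F_0$ that is free in the modified run is unmarked. In that case the two runs coincide. The modified run does not depend on the marks of $F_0$, so
$$\Pr(E,\ Z\cap F_0=\emptyset)=\mathbb E'\Big[\mathbf1_E\prod_{f\in F_0}(1-p_f\mathbf1_{A_f})\Big].\tag2$$

Below, constants in $O(1/K)$ depend only on $\delta$. The heavy groups contain no flow of $F_0$, so Lemma 2(b) gives $\Pr'(E)=\Pr(E)+O(1/K)$. The event $A_f$ is determined by the states of the $D$ groups of $f$. None of these is heavy, so each contains fewer than $\gamma K$ flows of $F_0$. Lemma 2(b) and (c) therefore give
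$$\Pr{}'(E\cap A_f)\le\Pr{}'(E)\Pr(A_f)+D\Lambda\gamma+O(1/K).$$
Put $V=\sum_{f\in F_0}p_f\mathbf1_{A_f}$. Since $p_f\Pr(A_f)=\kappa\le1/K$ and $\sum_{f\in F_0}p_f\le\Lambda$, we obtain
$$\mathbb E'[\mathbf1_EV]\le\beta\Pr{}'(E)+\delta/2+O(1/K).$$
The product in (2) is at least $e^{-V}-Kp^2$, and convexity gives $e^{-V}\ge e^{-\beta}(1+\beta-V)$. Hence (2) is at least $e^{-\beta}\Pr(E)-\delta/2-O(1/K)$. This proves (1) for large $K$. ∎

### C. The traffic pattern

There are two kinds of outputs.

*Probe outputs:* At most $(KD)^2$ other groups lie within distance 4 of a given group. So we can color the groups with $Q=(KD)^2+1$ colors such that distinct groups within distance 4 have different colors. Create one output for each color, and let $o(c)$ be the output for the color of group $c$. Put $o(c)$ in the fanout of every flow of $c$.

*Ordinary outputs:* For each of the remaining $M=N-Q$ outputs, draw an independent copy $Z_j$ of $Z$. Put $j$ in the fanout of the flows of $Z_j$. With positive probability, all of the following hold:

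- (O1) Each flow $f$ has $M_f\ge(1-\delta)^2M/K$ ordinary outputs in its fanout.
- (O2) For every $F$ as in Definition 4, at most $(1-e^{-\beta}+2\delta)M$ of the sets $Z_j$ meet $F_0$, and at most $(1-\beta e^{-\beta}+2\delta)M$ of them meet $F$.
- (O3) Distinct flows of the same input have distinct fanouts.

Indeed, there are at most $Kn+2(n+1)^K+Kn^2$ conditions, and each fails with probability $e^{-\Omega(M)}$, with a constant depending on $K$ and $\delta$. For (O1) and (O2), this follows from Lemmas 2(a) and 3 and Hoeffding's inequality. For (O3), note that two flows $f\ne f'$ of one input satisfy $\Pr(f\in Z,\,f'\notin Z)\ge\kappa(1-p)$. Since $N\ge C\log_2\varphi$ and $n\le\varphi$, a union bound applies for large $C$. Fix such a choice of the sets $Z_j$.

Give every flow the rate
$$r_f=\frac{D-1}{Dn}.$$

*Lemma 4:* This pattern is in $\Gamma$.

*Proof:* For each group $c$, take all sub-flows of the flows of $c$, except those to $o(c)$. We check that this is a configuration. An ordinary output is used at most once, because $|Z_j\cap c|\le1$. Suppose that a probe output $o\ne o(c)$ is in the fanouts of two flows of $c$. These flows lie in groups $c_1,c_2\ne c$ with the color of $o$. The distance between $c_1$ and $c_2$ is at most 4, so $c_1=c_2$. Then $c$ and $c_1$ share two flows, contradicting (G2).

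The $D$ groups of a flow have distinct colors. Each sub-flow therefore belongs to at least $D-1$ of our $Dn$ configurations. Choose one of them uniformly at random. ∎

In particular, the pattern can be served by cycling through the groups and using a $(D,D-1)$ single parity check code for each flow. We now show that no choice of schedule and code avoids the memory cost of this scheme, up to a constant factor.

### D. What the outputs can decode in a window

Fix any scheme with memory $B$, and condition on its control data. The packets remain independent and uniform. Entropies are to base $q$.

Consider a window of consecutive slots. Let $\mathcal T_f$ be the set of slots of the window in which $f$ transmits. Let $\mathcal T_{f,j}$ be the set of those in which output $j$ hears $f$, and let $Y_{f,j}$ be the symbols heard. Let $X_{f,j}$ be the set of packets of $f$ that $j$ releases in the window. Define
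$$\Delta_{f,j}=H(X_{f,j}\mid Y_{f,j}).$$

*Lemma 5:* (a) Each output $j$ satisfies $\sum_f\Delta_{f,j}\le B$. If the window starts at the first slot, this sum is zero.

(b) Let $J$ be a subset of the fanout of $f$, and let $j,j'\in J$ be distinct. Put $U=\bigcup_{l\in J}X_{f,l}$ and $I=\bigcap_{l\in J}X_{f,l}$. Then
$$|U|+|I|\le|\mathcal T_f|+|\mathcal T_{f,j}\cap\mathcal T_{f,j'}|+2\sum_{l\in J}\Delta_{f,l}.$$

*Proof:* (a) Coding is within flows, so the pairs $(X_{f,j},Y_{f,j})$ are independent for different $f$. Thus $\sum_f\Delta_{f,j}$ is the entropy of everything that $j$ releases in the window, given everything that it hears there. This is at most the entropy of its state at the start of the window.

(b) Let $Y'$ be the symbols of $f$ in the slots $(\mathcal T_f\setminus\mathcal T_{f,j})\cup\mathcal T_{f,j'}$. Then $Y'$ contains $Y_{f,j'}$, and $(Y_{f,j},Y')$ contains every symbol of $f$ in the window. Counting symbols, and then using submodularity,
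$$\begin{aligned}|\mathcal T_f|+|\mathcal T_{f,j}\cap\mathcal T_{f,j'}|+\Delta_{f,j}+\Delta_{f,j'}&\ge H(Y_{f,j},I)+H(Y',I)\\&\ge H(Y_{f,j},Y')+H(I)\\&\ge|U|-\sum_{l\in J}\Delta_{f,l}+|I|.\end{aligned}$$
The claim follows because $j$ and $j'$ are distinct members of $J$. ∎

The quantity $|U|+|I|$ lets us handle out-of-order delivery. Partition time into windows. If all outputs of $J$ release a packet in one window, the packet is counted in both $U$ and $I$ there. If they release it in different windows, it is counted in $U$ at least twice. Thus every delivered packet contributes at least 2 to the sum of $|U|+|I|$ over the windows.

### E. Proof of Theorem 1

Put $W=\lfloor\alpha n/\ell\rfloor$, and suppose that $B\le\delta W/Q$. Let $T$ be a multiple of $W$, and partition the first $T$ slots into windows of length $W$.

Let $F_t$ be the set of flows transmitting in slot $t$, and let $\beta_t$ be its parameter from Definition 4. Let $t_f$ count the transmissions of $f$ in the first $T$ slots, and let $y_f$ count its delivered packets. Define
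$$\tau=\frac1{KT}\sum_fy_f,\qquad\mu=\frac1T\sum_t(1-e^{-\beta_t}),\qquad\nu=\frac1T\sum_t\beta_te^{-\beta_t}.$$
Since $e^\beta-1\le(e-1)\beta$ on $[0,1]$,
$$\mu\le(e-1)\nu.\tag3$$
We bound $\tau$ in two ways.

**Loose flows leave outputs idle.** Apply Lemma 5(a) to the single window $[1,T]$. Each output in the fanout of $f$ must hear at least $y_f$ symbols of $f$. In particular, $\tau\le1$. Summing over the ordinary outputs and using (O1) and (O2) gives $(1-\delta)^2\tau\le1-\nu+2\delta$. Therefore
$$\tau\le1-\nu+4\delta.\tag4$$

**Small memory forces loose flows.** In one window, at most $\ell W\le\alpha n$ groups are ever heavy. By repeated use of (G3), order them so that each shares at most 6 of its flows with later ones. Call the last of these groups that contains $f$ the *main group* of $f$ for the window. If none contains $f$, take any group of $f$ as its main group. Each group that is ever heavy in the window is then the main group of all but at most 6 of its flows.

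Call a transmission of $f$ in slot $t$ *exceptional* if $f$ lies in a group $c$ that is heavy for $F_t$, and either

- $c$ is not the main group of $f$, or
- the probe output $o(c)$ hears $f$ in slot $t$.

An output hears at most one flow per slot. So each heavy group accounts for at most 7 exceptional transmissions in a slot. If $x_f$ counts the exceptional transmissions of $f$, then $\sum_fx_f\le7\ell T$.

Fix a flow $f$ and an ordinary output $j$ in its fanout. Let $J$ consist of $j$ and the probe outputs in the fanout of $f$. This set is the same in every window. In each window, apply Lemma 5(b) with $j'=o(c)$, where $c$ is the main group of $f$ for that window. In any slot of $\mathcal T_{f,j}\cap\mathcal T_{f,j'}$, either $f$ is loose or its transmission is exceptional. Let $L_{f,j}$ count the slots up to $T$ in which $f$ is loose and $j$ hears it. Summing over the windows gives
$$2y_f\le t_f+L_{f,j}+x_f+2\sum_{\text{windows}}\Big(\Delta_{f,j}+\sum_{o\in J\setminus\{j\}}\Delta_{f,o}\Big).$$

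Average this over the $M_f$ choices of $j$, sum over $f$, and divide by $KT$. We have $\sum_ft_f\le KT$, and (O2) gives $\sum_{f,j}L_{f,j}\le MT(\mu+2\delta)$. Using (O1) and Lemma 5(a) as well, we obtain
$$2\tau\le1+\frac{\mu+2\delta+2B/W}{(1-\delta)^2}+\frac{7\ell}K+\frac{2QB}{KW}.$$
For large $K$, each of $2B/W$, $7\ell/K$ and $2QB/(KW)$ is at most $\delta$. Also $\mu+3\delta\le1$ and $(1-\delta)^{-2}\le1+3\delta$. Hence
$$2\tau\le1+\mu+8\delta.\tag5$$

**Combining the bounds.** From (3), (4) and (5),
$$2\tau\le1+(e-1)(1-\tau+4\delta)+8\delta,\qquad\text{so}\qquad\tau\le\frac e{e+1}+4\delta.$$
This holds for all control data and every multiple $T$ of $W$. If the scheme sustains $\rho\mathbf r$, then $\tau$ tends to $\rho(1-1/D)\ge\rho(1-\delta)$. It follows that $\rho<\frac e{e+1}+5\delta\le\frac e{e+1}+\epsilon$.

Every scheme covered by the theorem therefore has $B>\delta W/Q$. For $\varphi\ge C$ we have $n\ge\varphi/(2K)$ and $W\ge\alpha n/(2\ell)$. So $B\ge\varphi/C$ when $C$ is large enough. ∎

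## V. SCHEDULING WITH SMALL MEMORY

Both schemes in this section code over blocks of packets from one flow, called *generations*. We use [1, Lemma 1]: a finite-dimensional vector space over a field of size $q$ is not the union of fewer than $q$ proper subspaces. Since $q>N$, each transmitted combination can be made linearly independent of those already heard by each listening output that cannot yet decode. Any output that hears $k$ symbols of a generation of size $k$ can then decode it.

If too few packets are waiting, the generation is padded with zeros. Each scheme offers each flow *i.i.d.* amounts of service in successive periods of fixed length. It therefore sustains any rates below the mean service rates. We ignore flows of rate zero.

### A. Pieces and their demands

Put $\eta=\epsilon/6$ and $\zeta=\eta^2/8$. Let $S$ be the random configuration of Definition 1. Let $a_f$ be the probability that $S$ contains some sub-flow of $f$, in which case $f$ is *active*. Define
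$$s_f=r_f/a_f\in(0,1],\qquad w_f=\max(s_f,\zeta).$$

To draw a *sample*, draw $S$ and keep each active flow $f$ independently with probability $s_f/w_f$. Each kept flow is a *piece*. A sample has at most one piece per input, and has a piece of flow $f$ with probability $r_f/w_f$.

For a piece $\pi$ of flow $f$ and an output $j$ in its fanout, define the *demand*
$$d_{\pi,j}=\begin{cases}(w_f-1/e)_+&\text{if }(f,j)\in S,\\w_f&\text{otherwise,}\end{cases}$$
where $x_+=\max(x,0)$. Sums of $d_{\pi,j}$ run over the pieces with $j$ in their fanout. For $0\le\theta\le1$, put
$$h(\theta)=1-\theta+\theta\ln\theta=\sup_{x\ge0}\,(1-e^{-x}-\theta x).$$
This function decreases continuously from 1 to 0, and the supremum is attained where $e^{-x}=\theta$.

*Lemma 6:* For one sample, every output $j$ and every $\theta\in[0,1]$,
$$\mathbb E\sum_\pi(d_{\pi,j}-\theta)_+\le h(\theta)+\zeta.$$

*Proof:* The rates of the flows to $j$ sum to at most 1. It suffices to show that each flow $f$ contributes at most $r_f(h(\theta)+\zeta)$. Write $s=s_f$.

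If $s<\zeta$, the contribution is at most $r_f(1-\theta/\zeta)_+$. Taking $x=1/\zeta$ in the supremum shows that $1-\theta/\zeta\le h(\theta)+e^{-1/\zeta}\le h(\theta)+\zeta$.

If $s\ge\zeta$, the flow is kept whenever it is active. Given that it is active, $(f,j)\in S$ with probability $s$. Its contribution, divided by $r_f$, is
$$\frac{(1-s)(s-\theta)_+}s+(s-1/e-\theta)_+.$$
This is zero for $s\le\theta$. For $\theta<s\le\theta+1/e$, it equals
$$1+\theta-s-\theta/s\le(1-\sqrt\theta)^2\le h(\theta),$$
where the last step uses $\ln\sqrt\theta\ge1-1/\sqrt\theta$. For $s>\theta+1/e$, it equals
$$1-\theta/s-1/e\le1-\theta-1/e\le h(\theta),$$
because $\theta\ln\theta\ge-1/e$. ∎

A *batch* consists of $b$ independent samples. Pieces from different samples are distinct, even if they belong to the same flow. The batch is *good* if, for every output $j$ and every set $U$ of pieces with $j$ in their fanout,
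$$(1-\eta)\sum_{\pi\in U}d_{\pi,j}\le b\left(1-e^{-|U|/b}\right).\tag6$$

*Lemma 7:* There is a choice of $b=O_\epsilon(K\log N)$ such that, conditioned on the outcome of any one sample, the batch is good with probability at least $1-\eta$.

*Proof:* Let $\Phi_j(\theta)=\frac1b\sum_\pi(d_{\pi,j}-\theta)_+$, summed over the batch. Choose $\lceil1/\zeta\rceil+1$ grid points in $[0,1]$, including both endpoints, so that $h$ drops by at most $\zeta$ between consecutive points.

Each sample adds a term in $[0,K]$ to $b\Phi_j(\theta)$. By Lemma 6, this term has mean at most $h(\theta)+\zeta\le2$, and hence variance at most $2K$. Bernstein's inequality shows that the unconditioned samples contribute more than $b(h(\theta)+2\zeta)$ with probability $\exp(-\Omega(b\zeta^2/K))$. The conditioned sample contributes at most $K$, which we may take to be at most $b\zeta$.

For a suitable $b=O_\epsilon(K\log N)$, a union bound now gives $\Phi_j\le h+3\zeta$ at all grid points and all outputs, with probability at least $1-\eta$. Since $\Phi_j$ is nonincreasing, $\Phi_j\le h+4\zeta$ on all of $[0,1]$.

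Given $U$, put $x=|U|/b$. If $x<\eta$, then (6) follows from $d_{\pi,j}\le1$ and $(1-\eta)x\le1-e^{-x}$. If $x\ge\eta$, then $1-e^{-x}\ge\eta/2$. Taking $\theta=e^{-x}$,
$$\frac1b\sum_{\pi\in U}d_{\pi,j}\le\theta x+\Phi_j(\theta)\le1-e^{-x}+4\zeta\le(1+\eta)(1-e^{-x}).$$
This implies (6). ∎

### B. Proof of Theorem 2

Put $L=\lceil2(\eta\zeta)^{-2}\ln(N/\eta)\rceil$. Time is divided into frames of $b(L+\lceil L/e\rceil)$ slots. All random choices for a frame are made before it begins.

*Algorithm:* Two-Phase Frame

1. Draw a batch. If it is not good, leave the frame idle.
2. Hold the configuration of each sample for $\lceil L/e\rceil$ slots, and transmit the pieces of that sample.
3. In each of the next $bL$ slots, every input independently picks one of the $b$ samples uniformly, and offers its piece in that sample, if it has one. Each output listens to at most one offered piece that is destined to it, by the rule below.
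4. At the end of the frame, the outputs decode and clear their memories.

Fix an output $j$ and a set $U$ of pieces destined to it. Let $U_i$ be the part of $U$ at input $i$. In a slot of step 3, some piece of $U$ is offered with probability
$$1-\prod_i(1-|U_i|/b)\ge1-e^{-|U|/b}.$$
Form a bipartite network in which each possible set of offers has supply equal to its probability, and is joined to its members. Let piece $\pi$ require $(1-\eta)d_{\pi,j}/b$. By (6) and the max-flow min-cut theorem, all requirements can be met. The resulting network flow is a randomized rule under which $j$ hears $\pi$ with probability exactly $(1-\eta)d_{\pi,j}/b$. We apply this rule independently in each slot.

Consider a piece $\pi$ of flow $f$ in a good batch. The number of its symbols that $j$ hears in step 3 is binomial with mean $(1-\eta)d_{\pi,j}L\le L$. Including step 2, the mean is at least $(1-\eta)w_fL$. Put
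$$k_f=\lfloor(1-2\eta)w_fL\rfloor\ge(1-3\eta)w_fL.$$
To hear fewer than $k_f$ symbols, the output must fall at least $\eta\zeta L$ below the mean. By the Chernoff bound, this has probability at most $\exp(-\eta^2\zeta^2L/2)\le\eta/N$.

If every output in the fanout will hear at least $k_f$ symbols of $\pi$, load the piece with a generation of $k_f$ packets. Otherwise leave it empty. By Lemma 7, the expected service offered to $f$ in one frame is at least
$$b\cdot\frac{r_f}{w_f}\cdot(1-\eta)^2\cdot(1-3\eta)w_fL\ge(1-5\eta)bLr_f.$$
The frame has at most $(1+1/e+\eta)bL$ slots. So the mean service rate exceeds $\left(\frac e{e+1}-6\eta\right)r_f$, as required. An output stores at most one symbol per slot of the frame, which is $O(bL)=O_\epsilon(K\log^2N)$ symbols. ∎

### C. Proof of Proposition 1

We use the familiar fact that generations of size logarithmic in the number of receivers suffice for nearly full throughput; see [14]. Put $\eta=\epsilon/3$ and $k=\lceil4\eta^{-2}\ln(N/\eta)\rceil$. In each slot, use an independent copy of the random configuration of Definition 1, drawn in advance.

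For flow $f$, divide time into periods of $\lceil(1+\eta)k/r_f\rceil$ slots. By the Chernoff bound, a given output in the fanout hears $f$ fewer than $k$ times in a period with probability at most $e^{-\eta^2k/4}\le\eta/N$. Send one generation of $k$ packets in each period in which no output falls short. The mean service rate is at least
$$\frac{1-\eta}{1+2\eta}\,r_f>(1-\epsilon)r_f.$$
Each output stores at most $k$ symbols per flow. ∎

## VI. CONCLUSIONS

The stable set polytope describes what intra-flow coding can achieve when decoding memory is free. With memory polynomial in the number of ports, the fraction of this region that can be guaranteed in large switches has supremum exactly $e/(e+1)$. Below this value, a two-phase frame needs memory independent of the number of flows. Above it, some patterns need memory proportional to the number of flows. No streaming policy or choice of intra-flow code removes this cost.

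Several questions remain. We have not determined the behavior at the threshold itself, or whether $O(K\log^2N)$ is the right order below it. The constants in Theorem 1 are large, and small switches would need a separate study. Finally, Lemma 5 uses the fact that each symbol belongs to one flow, so our lower bound does not cover coding across flows.
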